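\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Convergence without the extragradient step for\\ variational inequality on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines the Hadamard manifolds on which monotone variational inequalities are solved by the plain projection method, which uses one arbitrary element of a point-to-set vector field per iteration. Its bounded sequences converge for every maximal monotone field if and only if the manifold contains no totally geodesic disk with a rotational symmetry. A generic Hadamard manifold of dimension $n$ contains none, and on its compact convex sets the gap function at the last iterate is $O(k^{-1/(45\sqrt n)})$, uniformly over fields with a given bound. On a real analytic manifold, either the method fails for some problem or it has a uniform polynomial rate. The main tool is that, on a generic manifold, every nonexpansive self-mapping $T$ of a compact convex set satisfies $d(T^{k+2}p,T^kp)\le Ck^{-1/(15\sqrt n)}$, with $C$ independent of $T$.\\

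\noindent
{\bf Keywords:} Projection algorithm; Hadamard manifolds; monotone vector fields; nonexpansive mappings; generic metrics.
\end{abstract}

\section{Introduction}

The simplest method for a variational inequality in a linear space moves against the operator and projects back onto the feasible set. With diminishing steps it solves convex minimization problems, but it does not solve all monotone problems: when the operator generates a rotation of the plane, the iterates circle the solution forever. The extragradient step of Korpelevich \cite{Korpelevich} removes this defect, and Iusem and Lucambio P\'erez \cite{IusemPerez} adapted it to point-to-set operators by means of the $\epsilon$-enlargement.

Variational inequalities on Hadamard manifolds go back to N\'emeth \cite{Nemeth}; see \cite{LiLopezMartin,LiYao} for point-to-set fields. Extragradient methods were carried to this setting in \cite{FerreiraPerezNemeth,TangHuang}, and for point-to-set fields by Batista, Bento and Ferreira \cite{BBF}. The algorithm of \cite{BBF} selects a special element of an enlargement, runs a line search and projects onto a half-space. Its analysis needs half-spaces to be convex, which in dimension at least three forces constant curvature, by Cartan's axiom of planes. For Lipschitz fields, Hu et al.\ \cite{Hu} obtained last-iterate rates for two extragradient schemes. For the plain method, Cai et al.\ \cite{Cai} proved last-iterate convergence under strong monotonicity.

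Here we ask whether the defect that these algorithms repair is present on a curved manifold at all. On most Hadamard manifolds it is not: the absence of symmetry is by itself enough to make the plain method converge. Theorem~\ref{th:criterion} shows that the method works for all maximal monotone point-to-set fields exactly when the manifold has no \emph{rotating disk}. Theorem~\ref{th:rate} gives a last-iterate rate for the gap function of \cite{BBF}, uniform in the field, on generic manifolds and on all real analytic manifolds without rotating disks. No enlargement, line search, half-space or averaging is used, and the field need not be continuous or strictly monotone. Spaces of constant curvature, and all other symmetric spaces, are among the exceptions. The explicit rate comes from a result on arbitrary nonexpansive mappings, Theorem~\ref{th:maps}.

The closest earlier results known to us are qualitative and concern normed spaces. That nonexpansive dynamics is isometric on its limit sets is classical \cite{Edelstein,DafermosSlemrod}. Lemmens and van Gaans \cite{LemmensGaans} proved that bounded orbits approach periodic ones in finite-dimensional strictly convex spaces with no $1$-complemented Euclidean plane. Duvall and Sontag \cite{DuvallSontag} treated flows, and Proposition~\ref{pr:limit} below follows the same line of argument. In locally compact Hadamard spaces, almost periodicity of orbits and convergence of their means are proved in \cite{KhatibzadehPouladi}. Convergence for a generic \emph{mapping} of a given space goes back to \cite{DeBlasiMyjak}; here the \emph{space} is generic and the mapping is arbitrary. That generic metrics lack local isometries and totally geodesic submanifolds is also known \cite{Sunada,MurphyWilhelm,LytchakPetrunin}, and Theorem~\ref{th:generic} is a transversality statement of that kind, in the finite-order form that a rate requires.

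Section~\ref{sec:not} fixes notation. Section~\ref{sec:maps} studies nonexpansive mappings and flows on manifolds without symmetry. Section~\ref{sec:alg} states the algorithm and proves the main theorems, and Section~\ref{sec:concl} discusses their limits.

\subsection{Notation and terminology}\label{sec:not}

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$. We write $[p,q]_s:=\exp_p(s\exp_p^{-1}q)$ for $s\in[0,1]$, $P_{pq}$ for parallel transport along the segment from $p$ to $q$, and $P_\Omega$ for the projection onto a closed convex set $\Omega$. Balls are closed. For a subspace $V\subset T_pM$, $\pi_V$ is the orthogonal projection onto $V$ and $B_V(v,r)$ is a ball of $V$. When $\Omega$ is compact, $D>0$ bounds its diameter, and $C,c$ denote positive constants that may change from line to line and never depend on the mapping or vector field under study, except in the construction of Lemma~\ref{le:example}.

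We use the following standard facts \cite{Bacak,BridsonHaefliger}. The mappings $P_\Omega$ and $\exp_p^{-1}$ are nonexpansive. The function $d^2$ is smooth, and $d^2(\cdot,q)$ has gradient $-2\exp_p^{-1}q$ at $p$ and Hessian at least twice the metric. Moreover,
\begin{gather}
d^2(x,[p,q]_s)\le(1-s)d^2(x,p)+s\,d^2(x,q)-s(1-s)d^2(p,q),\label{eq:cn}\\
d^2(p_0,p_2)+d^2(p_1,p_3)\le d^2(p_0,p_1)+d^2(p_1,p_2)+d^2(p_2,p_3)+d^2(p_3,p_0).\label{eq:quad}
\end{gather}

\begin{lemma}\label{le:geo}
If $\Omega$ is convex and $T:\Omega\to\Omega$ is nonexpansive, then
\[
d^2\bigl(T[p,q]_s,[Tp,Tq]_s\bigr)\le s(1-s)\bigl(d^2(p,q)-d^2(Tp,Tq)\bigr),\qquad p,q\in\Omega.
\]
\end{lemma}
\begin{proof}
The point $x=T[p,q]_s$ satisfies $d(x,Tp)\le s\,d(p,q)$ and $d(x,Tq)\le(1-s)d(p,q)$. Apply \eqref{eq:cn} to $x$, $Tp$ and $Tq$.
\end{proof}

\begin{lemma}\label{le:simplex}
Given a compact convex set $\Omega$ and an integer $l$, there is $c>0$ with the following property. Let $z,a_0,\dots,a_l\in\Omega$, let $V\neq\{0\}$ be the span of the vectors $v_i=\exp_z^{-1}a_i$, and suppose that their convex hull contains $B_V(w_0,2\rho)$, $\rho>0$. Then every vector of $B_V(c\rho w_0,c\rho^2)$ equals $\pi_V\exp_z^{-1}y$ for a point $y$ obtained from $z,a_0,\dots,a_l$ by $2l+1$ operations $(p,q)\mapsto[p,q]_s$.
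\end{lemma}
\begin{proof}
Put $\lambda=c\rho$, with $c\le1/D$. By triangulating the convex hull, write each $x\in B_V(w_0,2\rho)$ as a convex combination $\sum\beta_iv_i$ with weights continuous in $x$. Define
\[
b_i=[z,a_i]_\lambda,\qquad y_0=b_0,\qquad y_i=[y_{i-1},b_i]_{s_i},\qquad s_i=\beta_i/(\beta_0+\dots+\beta_i),
\]
where $0/0=0$. The point $y_l$ is continuous in $x$. Indeed, if $\beta_i$ is the first nonzero weight at $\bar x$, then $y_i\to b_i$ as $x\to\bar x$, and the later $s_j$ are continuous at $\bar x$.

Taylor's formula gives $\exp_z^{-1}[\exp_zv,\exp_zw]_s=(1-s)v+sw+O(\|v\|^2+\|w\|^2)$, uniformly for points of $\Omega$. Hence $f(x):=\lambda^{-1}\pi_V\exp_z^{-1}y_l$ satisfies $\|f(x)-x\|\le C\lambda\le\rho$ when $c$ is small. For $w\in B_V(w_0,\rho)$, Brouwer's theorem applied to $x\mapsto w+x-f(x)$ gives a solution of $f(x)=w$.
\end{proof}

A \emph{flow} on a compact convex set $\Omega$ is a family of nonexpansive mappings $S_t:\Omega\to\Omega$, $t\ge0$, with $S_{t+s}=S_tS_s$ and $d(S_tp,p)\le t$. Its \emph{residual} is
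\[
\varrho(p):=\max_{0\le s\le1}d(S_sp,p).
\]
This function is $2$-Lipschitz, does not increase along orbits, and vanishes exactly at the fixed points of the flow. Finally, a vector field $X:M\rightrightarrows TM$ is \emph{monotone} if
\begin{equation}\label{eq:mon}
\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le0,\qquad u\in X(p),\quad v\in X(q).
\end{equation}
A maximal monotone field with domain $M$ is bounded on bounded sets, and a continuous single-valued monotone field on $M$ is maximal \cite{LiLopezMartin}.

\section{Nonexpansive mappings on manifolds without symmetry}\label{sec:maps}

We introduce two ways of saying that $M$ has no symmetry. The first is generic and gives an explicit rate. The second is weaker and turns out to be the exact condition for convergence.

A \emph{hinge} is a triple $\phi=(p,u,w)$ with $u,w\in T_pM$. It is \emph{nondegenerate} if $u$ and $w$ are linearly independent. Set
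\[
H_\phi(s,t):=d^2(\exp_psu,\exp_ptw),
\]
and let $J_N\phi$ be the Taylor polynomial of $H_\phi$ of degree $N$ at the origin. Its quadratic part is $\|su-tw\|^2$, so $J_N$ distinguishes degenerate hinges from nondegenerate ones.

\begin{definition}
Let $N\ge4$. The manifold $M$ is \emph{$N$-asymmetric} if $J_N$ is injective on the set of nondegenerate hinges.
\end{definition}

Let $\mathcal G$ be the set of smooth complete metrics of nonpositive curvature on $\mathbb R^n$, with the topology of smooth convergence on compact sets. Every Hadamard manifold of dimension $n$ is represented in $\mathcal G$. Positivity and completeness are $G_\delta$ conditions, and nonpositive curvature is a closed condition on metrics. Thus $\mathcal G$ is a $G_\delta$ subset of a Fr\'echet space, and hence a Baire space.

\begin{theorem}\label{th:generic}
For $N=\lceil5\sqrt n\,\rceil+4$, the $N$-asymmetric metrics form a dense $G_\delta$ subset of $\mathcal G$.
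\end{theorem}
\begin{proof}
The pairs $(\phi,\phi')$ of distinct nondegenerate hinges form a manifold of dimension $6n$, which is a countable union of compact sets. Fix such a set $\mathcal K$. The metrics with $J_N\phi\ne J_N\phi'$ on $\mathcal K$ form an open set, and it suffices to approximate a given $g\in\mathcal G$ by them. We may assume that $g$ has negative curvature. Indeed, for $f=\epsilon\,d_g^2(0,\cdot)$ the metric $e^{2f}g$ is complete, and it has negative curvature by the conformal change formula, because $f$ has positive definite Hessian. Small perturbations of $g$ with fixed compact support then remain in $\mathcal G$.

Fix $\phi=(p,u,w)$ and $\phi'=(p',u',w')$ with $(\phi,\phi')\in\mathcal K$. We claim that the derivative of $J_N\phi-J_N\phi'$ with respect to compactly supported perturbations of $g$ has rank greater than $6n$. In normal coordinates $x$ at $p$, consider the tensors
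\[
b_x(v,v)=\chi(x)\,P(x)\,\omega(x,v)^2,
\]
where $\chi$ is a cutoff equal to $1$ near $p$, $P$ is a polynomial of degree at most $m:=N-4$, and $\omega$ is a skew bilinear form with $\omega(u,w)=1$. Since $b_x(x,\cdot)=0$, the identity of the Gauss lemma persists, and the coordinates are also normal for $g+\beta b$. The derivative of $H_\phi(s,t)$ at $\beta=0$ is therefore $\int_0^1b(\gamma',\gamma')\,dr$, where $\gamma$ is the $g$-geodesic from $su$ to $tw$. We have $\gamma(r)=(1-r)su+rtw+O(s^2+t^2)$ in the $C^1$ norm. If $P$ is homogeneous of degree $i$, the derivative thus equals
\begin{equation}\label{eq:var}
\omega(u,w)^2\,s^2t^2\int_0^1P\bigl((1-r)su+rtw\bigr)\,dr+O\bigl((|s|+|t|)^{i+5}\bigr).
\end{equation}
The same formula holds for $\phi'$ if $p'=p$. The derivative is block triangular with respect to degree, so its rank is at least the rank of the linear map given by the leading terms. The leading term of \eqref{eq:var} is an injective linear function of the polynomial $\bar P(s,t):=P(su+tw)$, because integration multiplies each monomial by a positive number. Also, $\bar P$ ranges over the whole space $\mathcal P_m$ of polynomials in two variables of degree at most $m$.

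If $p'\neq p$, take $\chi=0$ near $p'$. If $p'=p$ and the hinges span different planes, take $\omega(u',w')=0$. In both cases the rank is at least $\dim\mathcal P_m$. In the remaining case $(u',w')=(u,w)O$ for an invertible matrix $O\ne I$, and the rank is at least the rank $\nu$ of
\[
\mathcal P_m\ni\bar P\longmapsto\bar P-(\det O)^2\,\bar P\circ O .
\]
Let $Z$ be the kernel of this map within $\mathcal P_{m-1}$, so that $\nu\ge\dim\mathcal P_{m-1}-\dim Z$. Choose a linear form $l$ with $l\circ O\ne l$. For $\bar P\in Z$ the map sends $l\bar P$ to $(l-l\circ O)\bar P$, so $\nu\ge\dim Z$ as well. Hence $\nu\ge m(m+1)/4>6n$, which proves the claim in all cases.

By compactness, there is one finite-dimensional family $g+\sum\beta_jb_j$ for which the derivative in $\beta$ has rank greater than $6n$ near $\{0\}\times\mathcal K$. There, the solutions $(\beta,\phi,\phi')$ of $J_N\phi=J_N\phi'$ lie locally in submanifolds of codimension $6n+1$. These have smaller dimension than the space of parameters $\beta$, so their projections to it have measure zero. Almost every small $\beta$ gives the required metric.
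\end{proof}

The next lemma says that an asymmetric manifold distinguishes two consecutive hinges along any path that turns.

\begin{lemma}\label{le:sep}
Let $M$ be $N$-asymmetric and $\Omega$ compact and convex. There are $c,\eta_0>0$ with the following property. Let $a_0,a_1,a_2\in\Omega$, and suppose that $L=d(a_0,a_1)$, $L'=d(a_1,a_2)$ and $\ell=d(a_0,a_2)$ satisfy
\[
0<\ell\le\tfrac32L,\qquad0\le L-L'\le\ell/100.
\]
Let $\phi=(a_0,u,w)$ and $\phi'=(a_1,u',w')$ be hinges of unit vectors, where $u$ points to $a_1$, and $w$ and $u'$ point to $a_2$. Then, for $0<\eta\le\eta_0$, the mean of $|H_\phi^{1/2}-H_{\phi'}^{1/2}|$ over $[0,\eta]^2$ is at least $c\,\eta^{N-1}$.
\end{lemma}
\begin{proof}
Let $E$ be a common Lipschitz constant of the mappings $\exp_p$, $p\in\Omega$, on balls of radius $D$. From $L\ge L'\ge\|Lu-\ell w\|$ we get $\langle u,w\rangle\ge0$. The triangle inequality, through the points $\exp_{a_0}\ell u$ and $\exp_{a_1}(L'P_{a_0a_1}u)$ respectively, gives
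\[
\ell/4\le L'-|L-\ell|\le E\ell\,\|u-w\|,\qquad L/4\le L+L'-\ell\le EL\,\|P_{a_0a_1}u-u'\|.
\]
So $(\phi,\phi')$ belongs to the compact set of pairs of unit hinges based in $\Omega$ with
\[
\langle u,w\rangle\ge0,\qquad\|u-w\|\ge1/(4E),\qquad\|P_{a_0a_1}u-u'\|\ge1/(4E).
\]
On this set $\phi$ is nondegenerate and $\phi'\neq\phi$. By compactness, the largest modulus of a coefficient of $J_N\phi-J_N\phi'$ is bounded away from zero. Since all norms on polynomials of degree at most $N$ are equivalent, the mean of $|J_N\phi-J_N\phi'|$ over $[0,\eta]^2$ is at least $c\eta^N$ for $\eta\le1$. The Taylor remainders are at most $C\eta^{N+1}$, and $H_\phi^{1/2}+H_{\phi'}^{1/2}\le4\eta$. The result follows.
\end{proof}

Along an orbit of a nonexpansive mapping, the functions $H_\phi$ can hardly increase, and so most of the time they hardly change. We now compare this with Lemma~\ref{le:sep}.

\begin{theorem}\label{th:maps}
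Let $M$ be $N$-asymmetric and $\Omega$ compact and convex. There is $C$ such that every nonexpansive $T:\Omega\to\Omega$ satisfies
\[
d(T^{K+2}p,T^Kp)\le C\,K^{-1/(2N-3)},\qquad p\in\Omega,\quad K\ge1.
\]
In particular, $\{T^{2k}p\}$ converges. Every flow on $\Omega$ satisfies $\varrho(S_tp)\le Ct^{-1/(2N-3)}$ for $t\ge1$.
\end{theorem}
\begin{proof}
Put $x_k=T^kp$ and $\psi_m(k)=d(x_k,x_{k+m})$, which does not increase with $k$. We may assume that $\epsilon:=\psi_2(K)>0$. For $i\ge0$ write
\[
m=2^i,\qquad\epsilon_i=(3/2)^{i-1}\epsilon,\qquad
\Delta_i(k)=\psi_m(k)-\psi_m(k+m)+\psi_{2m}(k)-\psi_{2m}(k+m).
\]
These differences are nonnegative and telescope, so
\begin{equation}\label{eq:tele}
\sum_{k\ge0}\Delta_i(k)\le2mD.
\end{equation}

\emph{Step 1: a lag at which the orbit turns.} For $0\le k<K$, let $i(k)$ be the least $i$ with $\psi_{2m}(k)\le\frac32\psi_m(k)$. It exists because $\psi_2(k)\ge\epsilon$ and $\Omega$ is bounded. For $i=i(k)$ put $L=\psi_m(k)$ and $\ell=\psi_{2m}(k)$. Then $\epsilon_i\le L\le D$, by the defining inequality if $i=0$ and by minimality if $i\ge1$.

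Call $k$ \emph{regular} if $\Delta_i(k)\le\epsilon_i/800$. By \eqref{eq:tele}, at most $1600\,mD/\epsilon_i$ indices with $i(k)=i$ are not regular. We claim that $\ell\ge\epsilon_i/8$ for regular $k$. This is clear if $i=0$. If $i\ge1$, apply \eqref{eq:quad} to $x_k,x_{k+m/2},x_{k+m},x_{k+3m/2}$. Three sides are at most $\psi_{m/2}(k)<\frac23L$, and the fourth is at most $\ell+\frac23L$. One diagonal is $L$ and the other is at least $0.99L$. Thus
\[
1.98L^2\le\tfrac43L^2+\bigl(\ell+\tfrac23L\bigr)^2,
\]
which gives $\ell\ge L/8$. Consequently, for regular $k$ the points $x_k,x_{k+m},x_{k+2m}$ satisfy the hypotheses of Lemma~\ref{le:sep}, and the four distances appearing in $\Delta_i(k)$ are at least $\epsilon_i/10$.

\emph{Step 2: the total variation of the hinges.} Fix $i$ with $\epsilon_i\le D$ and set $\eta=\min\{1/10,\eta_0/D\}\,\epsilon_i$. For $s\in[0,\eta]$, let $\xi(a,b,s)$ be the point of the segment from $a$ to $b$ at distance $\min\{s,d(a,b)\}$ from $a$. Put $U=T^m$, $r=d(a,b)$ and $r'=d(Ua,Ub)$. Then
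\begin{equation}\label{eq:xi}
d\bigl(U\xi(a,b,s),\xi(Ua,Ub,s)\bigr)\le3\sqrt{\eta(r-r')}.
\end{equation}
To see this for $r>0$, let $\lambda=\min\{s,r\}/r$. By Lemma~\ref{le:geo}, $U\xi(a,b,s)$ is within $\sqrt{2\eta(r-r')}$ of $[Ua,Ub]_\lambda$. Since $\lambda r'\le\min\{s,r'\}\le\lambda r$, the latter point is within $\lambda(r-r')\le\sqrt{\eta(r-r')}$ of $\xi(Ua,Ub,s)$.

For all $k\ge0$ and $(s,t)\in[0,\eta]^2$ define
\[
f_k(s,t)=d\bigl(\xi(x_k,x_{k+m},s),\,\xi(x_k,x_{k+2m},t)\bigr)\in[0,2\eta].
\]
As $U$ is nonexpansive, \eqref{eq:xi} gives $f_{k+m}\le f_k+6\sqrt{\eta\Delta_i(k)}$, and hence
\[
|f_{k+m}-f_k|\le f_k-f_{k+m}+12\sqrt{\eta\Delta_i(k)}.
\]
Summing, and using \eqref{eq:tele} with the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:tv}
\sum_{k<K}|f_{k+m}(s,t)-f_k(s,t)|\le2m\eta+12\sqrt{2mDK\eta}.
\end{equation}

\emph{Step 3: counting.} If $k$ is regular and $i(k)=i$, Step 1 shows that $f_k=H_\phi^{1/2}$ and $f_{k+m}=H_{\phi'}^{1/2}$ on $[0,\eta]^2$, for hinges as in Lemma~\ref{le:sep}. So $k$ contributes at least $c\eta^{N-1}$ to the mean of the left side of \eqref{eq:tv}. This bounds the number of regular indices with $i(k)=i$. Adding the other indices, using $\epsilon_i\le D$ and summing over $i$, we find
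\[
K\le C\sum_{i\ge0}\Bigl(2^i\epsilon_i^{\,2-N}+2^{i/2}\sqrt K\,\epsilon_i^{\,3/2-N}\Bigr)\le C\bigl(\epsilon^{2-N}+\sqrt K\,\epsilon^{3/2-N}\bigr).
\]
The geometric series converge because $N\ge4$ and $(3/2)^2>2$. Since $\epsilon\le D$, it follows that $K\le C\epsilon^{3-2N}$, which is the stated bound.

Any cluster point of $\{T^{2k}p\}$ is now a fixed point of $T^2$. The distance to it does not increase along this sequence, so it is the limit. For a flow and $s\in(0,1]$, apply the bound to $T=S_{s/2}$ and $K=\lfloor2t/s\rfloor\ge t$.
\end{proof}

\begin{remark}
Period two cannot be excluded on any manifold: project onto a geodesic segment and then reverse the segment. For $N=\lceil5\sqrt n\,\rceil+4$ we have $2N-3\le15\sqrt n$.
\end{remark}

We turn to the second notion of symmetry.

\begin{definition}
A \emph{rotating disk} is a convex set of the form $\exp_zB_V(0,r)$, with $V\subset T_zM$ a subspace and $r>0$, for which there is a skew-symmetric operator $A\neq0$ on $V$ such that all the mappings $\exp_z\circ\,e^{tA}\circ\exp_z^{-1}$ are isometries of this set.
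\end{definition}

The disk may have any dimension from $2$ to $n$. An $N$-asymmetric manifold has no rotating disk, since the rotation would move a nondegenerate hinge at $z$ without changing $J_N$.

\begin{proposition}\label{pr:limit}
Every flow on a compact convex set $\Omega$ has a fixed point. If $\Omega$ contains no rotating disk, every orbit converges to a fixed point.
\end{proposition}
\begin{proof}
The compact set $Z=\bigcap_{t\geq0}S_t\Omega$ contains the cluster points of all orbits, and compactness gives $S_tZ=Z$. A nonexpansive mapping of a compact metric space onto itself is an isometry \cite{FreudenthalHurewicz}, so each $S_t$ is an isometry of $Z$. By Lemma~\ref{le:geo},
\begin{equation}\label{eq:comm}
S_t[p,q]_s=[S_tp,S_tq]_s,\qquad p,q\in Z.
\end{equation}
As $S_tZ=Z$, segments with ends in $Z$ lie in every $S_t\Omega$. Thus $Z$ is convex.

Averaging over the compact isometry group of $Z$ gives an invariant probability measure $\nu$ with support $Z$. The strongly convex function $\int d^2(\cdot,q)\,d\nu(q)$ has a unique minimizer $z$ on $M$. It lies in $Z$ because $P_Z$ is nonexpansive, and it is fixed by the flow because it is unique. Let $V$ be the span of $W=\exp_z^{-1}Z$. If $V=\{0\}$, all orbits converge to $z$. Otherwise, the identity $\int\exp_z^{-1}q\,d\nu(q)=0$ shows that no nonzero linear form on $V$ is nonnegative on $W$. So $0$ is interior, relative to $V$, to the convex hull of finitely many vectors of $W$. By Lemma~\ref{le:simplex}, $W$ contains a ball $B_V(0,r)$. Its image $\exp_zB_V(0,r)=Z\cap B(z,r)$ is convex.

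By \eqref{eq:comm}, the mapping $L_t=\exp_z^{-1}\circ S_t\circ\exp_z$ satisfies $L_t(sv)=sL_tv$ on $W$ for $s\in[0,1]$. Dividing the equality $d(\exp_zsL_tv,\exp_zsL_tw)=d(\exp_zsv,\exp_zsw)$ by $s$ and letting $s\to0$, we see that $L_t$ preserves Euclidean distances. Hence it is the restriction of an orthogonal operator of $V$. These operators form a continuous semigroup, so $L_t=e^{tA}$ with $A$ skew-symmetric. If there is no rotating disk, then $A=0$. Every orbit then has a fixed point as a cluster point, and converges to it.
\end{proof}

On analytic manifolds this qualitative conclusion improves by itself to a uniform rate.

\begin{theorem}\label{th:analytic}
Let $M$ be real analytic with no rotating disk, and let $\Omega$ be compact and convex. There are $C,\theta>0$ such that $\varrho(S_tp)\le Ct^{-\theta}$ for every flow on $\Omega$, every $p\in\Omega$ and every $t\ge1$.
\end{theorem}
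\begin{proof}
Identify the tangent spaces with $\mathbb R^n$ by a smooth orthonormal frame. Define
\[
Q_z(v,w)=d^2(\exp_zv,\exp_zw),\qquad R_z(v,w)=\exp_z^{-1}[\exp_zv,\exp_zw]_{1/2},
\]
and let $Q_z^i$ and $R_z^i$ be their homogeneous Taylor terms of degree $i$ at $(0,0)$.

Suppose that the statement is false. For each $j\ge1$ there are a flow, a point $p_j$ and a time $t_j\ge1$ with $\varrho(S_{t_j}p_j)>j\epsilon_j$, where $\epsilon_j:=t_j^{-1/j}$. Since $\varrho\le1$, we have $\epsilon_j\to0$. Two of the points $S_ip_j$, $i=0,\dots,\lfloor t_j\rfloor$, are within $Ct_j^{-1/n}$ of each other. So there are $x_j\in\Omega$ and $\tau_j\ge1$ with
\[
d(S_{\tau_j}x_j,x_j)\le C\epsilon_j^{\,j/n},\qquad\varrho(x_j)\ge\epsilon_j.
\]
Let $z_j$ be a fixed point of the $j$th flow.

From now on points, vectors, subspaces and real parameters are sequences indexed by $j$, and we drop the index. Fix a free ultrafilter. Call a sequence $a$ \emph{negligible}, written $a\approx0$, if for every integer $m$ the set of $j$ with $|a|\le\epsilon^m$ belongs to the ultrafilter. A negligible sequence remains negligible after taking a square root, or after division by a fixed power of a non-negligible one.

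\emph{Step 1: almost periodic points.} Let $\mathcal F$ consist of the sequences $a$ in $\Omega$ with $d(S_\tau a,a)\approx0$. It contains $x$ and $z$ and is invariant under the flow. For $a,b\in\mathcal F$ and $0\le t\le\tau$,
\[
d(a,b)\ge d(S_ta,S_tb)\ge d(S_\tau a,S_\tau b)\approx d(a,b).
\]
By Lemma~\ref{le:geo}, the distance from $S_t[a,b]_s$ to $[S_ta,S_tb]_s$ is negligible. Taking $t=\tau$ shows that $[a,b]_s\in\mathcal F$. Put $W=\exp_z^{-1}\mathcal F$ and $L_t=\exp_z^{-1}\circ S_t\circ\exp_z$. For $v,w\in W$ and $\lambda,t\in[0,1]$ we obtain
\begin{equation}\label{eq:W}
Q_z(\lambda L_tv,\lambda L_tw)\approx Q_z(\lambda v,\lambda w),\qquad R_z(\lambda v,\lambda w)\in W.
\end{equation}

\emph{Step 2: the subspace.} Let $l$ be the largest integer for which some $v_1,\dots,v_l\in W$ have $\|v_1\wedge\dots\wedge v_l\|$ non-negligible. We have $l\ge1$, since $d(x,z)\ge\varrho(x)/2$. Let $V$ be their span. By maximality, $w\approx\pi_Vw$ for all $w\in W$. The $v_i$ are bounded, so the least singular value of this basis of $V$ is non-negligible, and so is the inradius of the simplex with vertices $0,v_1,\dots,v_l$. Lemma~\ref{le:simplex} gives a bounded ball $\mathcal B\subset V$ of non-negligible radius such that every sequence in $\mathcal B$ belongs to $\pi_VW$.

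\emph{Step 3: Taylor terms.} Let $f$ be a sequence of smooth functions on $[0,1]$ whose derivatives of each order are uniformly bounded. Taylor's formula and the equivalence of norms on polynomials give
\[
|f^{(i)}(0)|\le C_i\bigl(\eta^{-i}\max|f|+\eta\bigr),\qquad0<\eta\le1.
\]
Taking for $\eta$ arbitrary powers of $\epsilon$, we see that $\max|f|\approx0$ implies $f^{(i)}(0)\approx0$. In \eqref{eq:W} the sequence $\lambda$ is arbitrary, so it may be chosen to attain such a maximum. Therefore, for every fixed $i$,
\begin{equation}\label{eq:jets}
Q_z^i(L_tv,L_tw)\approx Q_z^i(v,w),\qquad(I-\pi_V)R_z^i(v,w)\approx0,\qquad v,w\in W.
\end{equation}
As $Q_z^2(v,w)=\|v-w\|^2$ and $L_t0=0$, we have in particular $\langle L_tv,L_tw\rangle\approx\langle v,w\rangle$.

\emph{Step 4: a small rotation.} Choose $s\in[0,1]$ with $d(S_sx,x)\ge\epsilon$, and put $t=s/\lceil\epsilon^{-m}\rceil$ for a fixed integer $m$. Then $d(S_tx,x)\ge\epsilon/\lceil\epsilon^{-m}\rceil$ is non-negligible. Define a linear operator $U$ on $V$ by $Uv_i=\pi_VL_tv_i$. Since $\|Uv_i-v_i\|\le t\le\epsilon^m$, we can choose $m$ so that $\delta:=\|U-I\|\le\epsilon$. Step 3 gives $\langle Uv_i,Uv_k\rangle\approx\langle v_i,v_k\rangle$, whence $U^*U\approx I$. For $w\in W$,
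\[
\langle L_tw,Uv_i\rangle\approx\langle w,v_i\rangle\approx\langle U\pi_Vw,Uv_i\rangle,\qquad i=1,\dots,l,
\]
so $L_tw\approx U\pi_Vw$. Taking $w=\exp_z^{-1}x$ shows that $\delta$ is non-negligible. By \eqref{eq:jets}, the polynomials
\[
\delta^{-1}\bigl(Q_z^i(Uv,Uw)-Q_z^i(v,w)\bigr),\qquad(I-\pi_V)R_z^i(v,w)
\]
have negligible maxima on $\mathcal B\times\mathcal B$. Passing from this set to the unit ball of $V\times V$ multiplies the maximum of a polynomial of degree $i$ by at most $C_i$ times the $i$th power of the inverse radius of $\mathcal B$. So they are negligible on the unit ball too.

\emph{Step 5: the limit.} Along the ultrafilter, $z\to\bar z$, $V\to\bar V$ and $\delta^{-1}(U-I)\to A$, where $\|A\|=1$. Dividing $U^*U-I\approx0$ by $\delta$ shows that $A$ is skew-symmetric. By Step 4, for every $i$ and all $v,w\in\bar V$, the derivative of $Q^i_{\bar z}$ at $(v,w)$ in the direction $(Av,Aw)$ vanishes, and $R_{\bar z}^i(v,w)\in\bar V$. By analyticity,
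\[
Q_{\bar z}(e^{tA}v,e^{tA}w)=Q_{\bar z}(v,w),\qquad R_{\bar z}(v,w)\in\bar V,\qquad v,w\in\bar V,\quad t\in\mathbb R.
\]
The closed set $\exp_{\bar z}\bar V$ contains the midpoint of any two of its points, so it is convex. Its intersection with a ball about $\bar z$ is a rotating disk, a contradiction.
\end{proof}

\begin{remark}
On a surface, the center of a rotating disk is a critical point of the curvature. Thus Theorem~\ref{th:analytic} applies, for example, to $\mathbb R^2$ with the metric $dx^2+(e^x+e^{2x})^2dy^2$, whose curvature is $-(1+4e^x)/(1+e^x)$.
\end{remark}

\section{A projection algorithm for variational inequality}\label{sec:alg}

We now apply these results to the problem $\mathrm{VIP}(X,\Omega)$, which asks for $p^*\in\Omega$ and $u^*\in X(p^*)$ with $\langle u^*,\exp_{p^*}^{-1}q\rangle\ge0$ for all $q\in\Omega$. Our standing assumptions are:
\begin{itemize}
\item[{\bf A1.}] the set $\Omega\subset M$ is nonempty, closed and convex;
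\item[{\bf A2.}] the field $X$ is maximal monotone and has domain $M$.
\end{itemize}
Accuracy is measured by the gap function
\[
h(p):=\sup_{q\in\Omega,\ v\in X(q)}\langle v,\exp_q^{-1}p\rangle,\qquad p\in\Omega.
\]
It is nonnegative, and its zeros are exactly the solutions of $\mathrm{VIP}(X,\Omega)$ \cite[Proposition 4.1]{BBF}.

\medskip
\hrule
\smallskip
\noindent{\bf Projection algorithm}
\smallskip
\hrule
\smallskip
\noindent The step sizes $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.\\
{\bf 1.} {\sc Initialization:} Choose $p^0\in\Omega$.\\
{\bf 2.} {\sc Iterative step:} Take any $u^k\in X(p^k)$ and set
\[
p^{k+1}:=P_\Omega\bigl(\exp_{p^k}(-\alpha_ku^k)\bigr).
\]
\hrule
\medskip

\begin{remark}
The sequence $\{p^k\}$ is bounded if $\Omega$ is bounded. It is also bounded if the curvature is at least $-\kappa$, a solution $p^*$ exists, and $\alpha_k=\beta_k/\max\{1,\|u^k\|\}$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Indeed, by \eqref{eq:mon} and the Hessian comparison theorem, $r_k=d(p^k,p^*)$ satisfies $r_{k+1}^2\le r_k^2+(1+\sqrt\kappa\,(r_k+\beta_k))\beta_k^2$. Then $\{u^k\}$ is bounded too, so these steps are admissible.
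\end{remark}

The next two lemmas compare the algorithm with a flow. They adapt B\'enilan's integral inequality and its use in linear spaces; see \cite{PeypouquetSorin}. In both, $\Omega$ is compact and $\|u\|\le1$ for all $u\in X(p)$, $p\in\Omega$. A general bound $G$ is reduced to this case by passing to $X/G$ and $G\alpha_k$. By Taylor's formula, for $p,q\in\Omega$, $\alpha\in[0,1]$ and tangent vectors $u,v$ of norm at most $1$,
\begin{equation}\label{eq:step}
d^2\bigl(P_\Omega\exp_p(-\alpha u),P_\Omega\exp_q(-\alpha v)\bigr)\le d^2(p,q)+2\alpha\bigl(\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\bigr)+C\alpha^2.
\end{equation}

\begin{lemma}\label{le:flow}
There is a flow on $\Omega$ whose orbits $x(t)=S_tp$ satisfy, for $0\le s\le t$,
\begin{equation}\label{eq:ben}
d^2(x(t),q)\le d^2(x(s),q)-2\int_s^t\langle v,\exp_q^{-1}x(r)\rangle\,dr,\qquad q\in\Omega,\quad v\in X(q).
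\end{equation}
Moreover, $h\le(1+D)\varrho$.
\end{lemma}
\begin{proof}
Select $u(p)\in X(p)$ for each $p$. Put $T_\alpha p=P_\Omega\exp_p(-\alpha u(p))$ and $S_t^\alpha=T_\alpha^{\lfloor t/\alpha\rfloor}$. By \eqref{eq:step}, \eqref{eq:mon} and the bound $d(T_\alpha p,p)\le\alpha$,
\[
d(S_t^\alpha p,S_s^\alpha q)\le d(p,q)+\sqrt{Ct\alpha}+|t-s|+\alpha.
\]
Choose a sequence $\alpha\to0$ along which $S_t^\alpha p$ converges for a countable dense set of pairs $(t,p)$. The estimate shows that it converges locally uniformly for all pairs and that the limit is a flow. From \eqref{eq:step} with second vector zero, followed by \eqref{eq:mon},
\[
d^2(T_\alpha p,q)\le d^2(p,q)-2\alpha\langle v,\exp_q^{-1}p\rangle+C\alpha^2,\qquad v\in X(q).
\]
Summing along an orbit and passing to the limit gives \eqref{eq:ben}. In particular, $\int_0^1\langle v,\exp_q^{-1}S_rp\rangle\,dr\le D\varrho(p)$. The integrand differs from $\langle v,\exp_q^{-1}p\rangle$ by at most $\varrho(p)$, which proves the last assertion.
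\end{proof}

\begin{lemma}\label{le:track}
Suppose that $\alpha_i\le1$ for $i\ge l$. Let $x$ be a $1$-Lipschitz curve in $\Omega$ satisfying \eqref{eq:ben}, with $x(0)=p^l$. Then
\[
d^2\bigl(p^k,x(t_k)\bigr)\le C\sum_{i=l}^{k-1}\alpha_i^2,\qquad t_k:=\sum_{i=l}^{k-1}\alpha_i,\quad k\ge l.
\]
\end{lemma}
\begin{proof}
Put $y=x(t_{k+1})$. Using \eqref{eq:step}, and then \eqref{eq:ben} with $q=p^k$ and $v=u^k$, we get
\begin{align*}
d^2(p^{k+1},y)&\le d^2(p^k,y)+2\alpha_k\langle u^k,\exp_{p^k}^{-1}y\rangle+C\alpha_k^2\\
&\le d^2(p^k,x(t_k))+2\int_{t_k}^{t_{k+1}}\bigl\langle u^k,\exp_{p^k}^{-1}y-\exp_{p^k}^{-1}x(r)\bigr\rangle\,dr+C\alpha_k^2.
\end{align*}
The integrand is at most $d(y,x(r))\le\alpha_k$, and the result follows by induction.
\end{proof}

The last lemma shows that any rotating disk, however small, carries a cycle of a monotone field defined on the whole manifold.

\begin{lemma}\label{le:example}
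If $M$ has a rotating disk, there is a smooth monotone field $X$ on $M$ that has a zero and for which $\dot x=-X(x)$ has a nonconstant periodic solution.
\end{lemma}
\begin{proof}
The open disk $\Sigma$ is convex, hence totally geodesic. Near its center $z$ take Fermi coordinates $(x^i,y^a)$, with $x$ on $\Sigma$ and $y$ normal to it; there is no $y$ if $\dim\Sigma=n$. Then
\[
g_{ij}(x,y)=g_{ij}(x,0)+O(|y|^2),\qquad g_{ia}=O(|y|),\qquad\Gamma_{ij}^a=O(|y|),
\]
and the remainders keep their order under differentiation in $x$. Extend the Killing field of the rotation to $Y=\sum Y^i(x)\partial_i$. Write $w_y$ for the $y$-components of a tangent vector $w$, and put $e(w)=|w_y|^2+|y|^2\|w\|^2$. The coordinate formula for the Lie derivative $\mathcal L_Yg$ gives
\[
|\langle\nabla_wY,w\rangle|=\tfrac12|\mathcal L_Yg(w,w)|\le C\,e(w).
\]
The Hessian of $|y|^2$ at $(w,w)$ is $2|w_y|^2-2\sum_ay^a\Gamma^a(w,w)$, which is at least $|w_y|^2-c_1|y|^2\|w\|^2$ for some $c_1>0$. Let $\rho=d(z,\cdot)$, $c_2=c_1+\frac12$ and $f=|y|^2(1+c_2\rho^2)$. Where $c_2\rho^2\le1$ and $8c_2\rho\le1$,
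\[
\operatorname{Hess}f(w,w)\ge|w_y|^2+(2c_2-2c_1)|y|^2\|w\|^2-8c_2\rho\,|y|\,|w_y|\,\|w\|\ge\tfrac12e(w).
\]
So for large $c_3$ the field $Y_1=Y+c_3\operatorname{grad}f$ satisfies $\langle\nabla_wY_1,w\rangle\ge0$ on a small ball $B(z,3r)$, and it agrees with $Y$ on $\Sigma$.

Let $\chi$ be a cutoff supported inside that ball and equal to $1$ on $B(z,2r)$. Let $\beta$ be a smooth convex nondecreasing function vanishing exactly on $(-\infty,r^2]$. The Hessian of $\beta(\rho^2)$ is at least $2\beta'(\rho^2)$ times the metric. Hence, for large $c_4$, the field
\[
X=\chi Y_1+c_4\operatorname{grad}\beta(\rho^2)
\]
satisfies $\langle\nabla_wX,w\rangle\ge0$ everywhere, and so is monotone. On $\Sigma\cap B(z,r)$ it generates the rotation. It vanishes at $z$, and small circles in an invariant plane on which $A\ne0$ give periodic solutions.
\end{proof}

\begin{theorem}\label{th:criterion}
The following statements are equivalent:
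\begin{enumerate}
\item[\emph{(i)}] $M$ has no rotating disk;
\item[\emph{(ii)}] for all $X$ and $\Omega$ satisfying {\bf A1} and {\bf A2}, every bounded sequence generated by the projection algorithm converges to a solution of $\mathrm{VIP}(X,\Omega)$.
\end{enumerate}
They hold for a dense $G_\delta$ set of metrics in $\mathcal G$. When they fail, for every sequence of step sizes there is a solvable problem, with $X$ smooth and $\Omega=M$, on which the algorithm generates a bounded sequence that stays at a positive distance from the solution set.
\end{theorem}
\begin{proof}
Assume (i), and let $B$ be a ball whose interior contains the closure of $\{p^k\}$. The same sequence is generated with $\Omega\cap B$ in place of $\Omega$, and a solution for $\Omega\cap B$ that is interior to $B$ is a solution for $\Omega$. So we may assume that $\Omega$ is compact and $X$ is bounded by $1$ on it. By Proposition~\ref{pr:limit}, the orbit $S_tp^l$ of the flow of Lemma~\ref{le:flow} converges to a fixed point $q^l$. For large $l$, Lemma~\ref{le:track} gives
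\[
\limsup_{k\to\infty}d^2(p^k,q^l)\le C\sum_{i\ge l}\alpha_i^2,
\]
and the right side tends to zero as $l\to\infty$. Thus $\{p^k\}$ is a Cauchy sequence, and its limit $\bar p$ is also the limit of $\{q^l\}$. Hence $\varrho(\bar p)=0$ and $h(\bar p)=0$, which proves (ii). Genericity follows from Theorem~\ref{th:generic}.

If (i) fails, take $X$ and the periodic orbit from Lemma~\ref{le:example}. Let $B$ be a ball with the orbit in its interior, and scale $X$ so that $\|X\|\le1$ on $B$. By \eqref{eq:mon}, the periodic solution satisfies \eqref{eq:ben}. Run the algorithm for $\lambda X$ and $B$, starting on the orbit, with $\lambda>0$ small. By Lemma~\ref{le:track}, the iterates stay within $\lambda(C\sum\alpha_i^2)^{1/2}$ of the orbit. For small $\lambda$ they therefore stay away from the zeros of $X$ and from the boundary of $B$. The projection is never active, so this is also the sequence generated for $\Omega=M$.
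\end{proof}

\begin{theorem}\label{th:rate}
Let $\Omega$ be compact, let $G>0$ bound the norms of the elements of $X(p)$ for $p\in\Omega$, and take $\alpha_k=(k+1)^{-2/3}/G$.
\begin{enumerate}
\item[\emph{(i)}] If $M$ is $N$-asymmetric, then $h(p^k)\le CG\,k^{-1/(6N-9)}$ for all $k\ge1$. In particular, for a dense $G_\delta$ set of metrics in $\mathcal G$,
\[
h(p^k)\le CG\,k^{-1/(45\sqrt n)}.
\]
\item[\emph{(ii)}] If $M$ is real analytic and has no rotating disk, there is $\theta>0$ such that $h(p^k)\le CG\,k^{-\theta}$ for all $k\ge1$.
\end{enumerate}
In both cases $\{p^k\}$ converges to a solution. The constants $C$ and $\theta$ do not depend on $X$, $G$, $p^0$ or the choice of the $u^k$.
\end{theorem}
\begin{proof}
Convergence follows from Theorem~\ref{th:criterion}. For the rates we may assume that $G=1$ and, since $h\le D$, that $k\ge8$. With $l=\lfloor k/2\rfloor$ we have
\[
t:=\sum_{i=l}^{k-1}\alpha_i\ge\tfrac12k^{1/3}\ge1,\qquad\sum_{i\ge l}\alpha_i^2\le Ck^{-1/3}.
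\]
Lemmas~\ref{le:flow} and \ref{le:track} give
\[
h(p^k)\le(1+D)\bigl(\varrho(S_tp^l)+2d(p^k,S_tp^l)\bigr)\le C\bigl(\varrho(S_tp^l)+k^{-1/6}\bigr).
\]
Now (i) follows from Theorems~\ref{th:maps} and \ref{th:generic}, and (ii) from Theorem~\ref{th:analytic}.
\end{proof}

\begin{remark}
Suppose that $u^k$ is random, with $\|u^k\|\le G$ and with conditional mean in $X(p^k)$ given the past. The first inequality in the proof of Lemma~\ref{le:track} has a right side that is affine in $u^k$, so that lemma holds in expectation. The bounds of Theorem~\ref{th:rate} then hold for the expected value of $h(p^k)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

By Theorem~\ref{th:criterion}, the projection algorithm needs a correction, such as the extragradient step, precisely on the manifolds with a rotating disk. These are exceptional in the sense of Baire category. They do include hyperbolic spaces and the cone of positive definite matrices, where our result is a negative one. Elsewhere the rates of Theorem~\ref{th:rate} are slow, and we do not claim that their exponents are optimal. The following observation shows that a power of $k$ is nevertheless the right form for the bound in Theorem~\ref{th:maps}.

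\begin{proposition}
Let $\Omega$ be a compact convex set with nonempty interior in any Hadamard manifold. There is $c>0$ such that, for every large $k$, some nonexpansive $T:\Omega\to\Omega$ and some $p\in\Omega$ satisfy $d(T^{k+2}p,T^kp)\ge ck^{-1/2}$.
\end{proposition}
\begin{proof}
Let $z$ be an interior point, $r=k^{-1/2}$ and $B=B(z,r)\subset\Omega$. On the ball of radius $r$, $\exp_z$ has a Lipschitz constant $\lambda^{-1}:=1+Cr^2$. Let $O$ be an orthogonal operator of $T_zM$ that turns a plane through a right angle. Then $T=\exp_z\circ\,\lambda O\circ\exp_z^{-1}\circ P_B$ is nonexpansive. Take $p=\exp_zv$, with $v$ in that plane and $\|v\|=r$. The points $T^kp$ and $T^{k+2}p$ lie on opposite rays from $z$, so their distance is at least $\lambda^kr\ge e^{-C}k^{-1/2}$.
\end{proof}

For generic metrics, the best exponent in Theorem~\ref{th:maps} thus lies between $1/(15\sqrt n)$ and $1/2$. Whether it must tend to zero as the dimension grows remains open.

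\end{document}
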